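# OPTIMAL BASES FOR GENERIC COUNTABLY INFINITE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic finite linear program with an optimal solution is solved by a nondegenerate basis that survives small changes in the data. We determine when this remains true for countably infinite linear programs with uniformly bounded variables whose constraint matrix is bounded, sparse, of subexponential growth, and onto $\ell^2$. Such a basis, with a bounded inverse, exists for every capacity vector and an open dense set of right-hand sides and costs if and only if the columns have a basis extension property. The basis is then optimal for all discount factors close to one. Every staircase matrix and every network matrix in the class has the property. For a topological reason, an explicit matrix on a five-dimensional lattice does not. When the property holds, generic right-hand sides admit a starting basis from which a simplex method converges monotonically in value for every summable cost. For generic data and discount factors near one, each pivot uses finitely many data and the iterates converge, at a geometric rate in the staircase case.

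**Key words.** countably infinite linear programs, optimal basis, simplex method, sensitivity analysis

**AMS subject classifications.** 90C05, 90C31, 90C49

## 1. Introduction.

Planning over an unbounded horizon, or on an unbounded network, leads to linear programs with countably many variables and constraints [1, 12]. Simplex methods for these countably infinite linear programs (CILPs) are known for Markov decision processes [9, 13] and for certain network flow problems [19, 20]. In those settings a basis is a policy or a tree, and its inverse can be written down.

Ghate, Ryan, and Smith [7] proposed a general theory in which a basis is a boundedly invertible operator between Hilbert spaces. They asked four things of a simplex method:

- (P1) No pivot increases the cost.
- (P2) The costs converge to the optimal value.
- (P3) An iteration needs only finite time and finitely many data.
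- (P4) The iterates converge to an optimal solution.

Their theorem addresses (P1) and (P2). It assumes, among other things, that all basic feasible solutions are nondegenerate with basic variables uniformly bounded away from zero. General conditions for (P3) and (P4), an initial basis, and a rate of convergence were left open. Smith and Ryan [22] have since reported a correction to [7] and given a geometric method in locally convex spaces. That method also rests on uniform assumptions about all extreme points.

These assumptions raise a more basic question: does a typical CILP have a boundedly invertible optimal basis at all? In finite dimensions such a basis certifies optimality, supplies prices, and supports sensitivity analysis, and degeneracy can be removed by a small perturbation. The usual proof fails in infinite dimensions for two reasons. Removing linear dependencies one at a time gives no uniform independence. Also, a uniformly spanning family of vectors need not contain a boundedly invertible basis [23].

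We answer the question for programs with uniformly bounded variables whose matrix is bounded, sparse, of subexponential growth, and onto $\ell^2$ (assumptions (H1)–(H3) below). The main result is Theorem 5.2. It says that a uniformly nondegenerate optimal basis with a bounded inverse exists for every capacity vector and an open dense set of data *if and only if* the matrix has the following *extension property*: between any uniformly independent set of columns and any uniformly spanning set containing it, there lies a boundedly invertible basis. Thus the first difficulty above can always be overcome, and the second is the only obstruction.

We prove the extension property for all staircase matrices and all network matrices in the class (Theorem 6.2 and Proposition 6.3). Staircase matrices have boundedly many rows and columns per period, but need no stationarity, integrality, or sign pattern. The property fails for a linear dynamical system on a four-dimensional spatial lattice (Theorem 9.3).

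Under the extension property, an open dense set of feasible right-hand sides admits a starting basis from which a simplex method satisfies (P1) and (P2) for every summable cost. For generic data it also satisfies (P3) and, for discount factors near one, (P4). In the staircase case it then makes a bounded number of pivots per period and converges geometrically (Theorems 8.2 and 8.3). The method takes its starting basis as input. Examples 9.1 and 9.2 show that exceptional data exist, and that the stability of optimal bases does not extend to a discount factor fixed in advance.

Several other lines of work are close. The shadow simplex method [8] achieves (P2) and (P3), but in general does not move between adjacent extreme points. Shin, Anitescu, and Zavala [21] derive exponential decay of sensitivity from uniform regularity conditions. For a linear program, these conditions amount to assuming the kind of basis that we construct. Frame theory provides uniformly spanning and uniformly independent subfamilies of nearly critical density [2, 4], which falls short of a basis. Our existence proof follows the primal-then-dual plan of Megiddo's crossover [16], with a nonconvex variational problem in place of elimination. The staircase argument uses maximal-volume selection [11] and the variance argument that Ghosh and Peres [10] used for rigidity of point processes.

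Section 2 fixes notation, and Section 3 states the problem and constructs bounded prices. Section 4 defines bases. Section 5 proves the main theorem, and Section 6 verifies its condition. Sections 7 and 8 treat the simplex method. Section 9 gives the examples, and Section 10 concludes.

## 2. Preliminaries.

Rows and columns are indexed by disjoint countable sets $I$ and $J$, and $\rho$ is an integer-valued pseudometric on $I\cup J$. We fix an index $o$ and write $|\alpha|=\rho(o,\alpha)$. A real matrix $V=(v_{ij})$ is **local** if

- (H1) $|v_{ij}|\le1$ for all $i,j$, and $v_{ij}=0$ whenever $\rho(i,j)>1$;
- (H2) $Z(L):=\sup_\alpha\sum_\beta e^{-\rho(\alpha,\beta)/L}<\infty$ for every $L\ge1$.

Condition (H2) says that balls grow subexponentially, uniformly in their centers. A local matrix is a **staircase matrix** if each index has a period $t(\alpha)\in\{0,1,\dots\}$, with $t(o)=0$ and $\rho(\alpha,\beta)=|t(\alpha)-t(\beta)|$. In that case (H2) says that the periods have bounded size. Finite-range systems on $\mathbb Z^d$ with bounded coefficients and boundedly many indices per site are also local after rescaling.

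An unmarked norm is the $\ell^2$ norm or its operator norm. We write $V_S$ for the submatrix with column set $S$, and $1_S$ for the indicator of $S$ or the corresponding diagonal projection. Put $n=eZ(1)$. Each row and column of a local matrix has at most $n$ nonzero entries, so its norm on $\ell^2$ and on $\ell^\infty$ is at most $n$.

A set $S$ of columns is **independent** if $\|V_Sv\|\ge\lambda\|v\|$ for some $\lambda>0$ and all $v\in\ell^2(S)$. A set $T$ is **spanning** if $\|V_T^\top y\|\ge\lambda\|y\|$ for some $\lambda>0$ and all $y\in\ell^2(I)$. Both words always have this uniform meaning.

A positive weight $\omega$ is **$L$-slow** if $\omega_\alpha\le e^{\rho(\alpha,\beta)/L}\omega_\beta$ for all $\alpha,\beta$. For $L\ge1$ this implies

$$|\omega_j-\omega_i|\le 2\omega_i/L\qquad\text{whenever }\rho(i,j)\le1. \tag{2.1}$$

The following estimate is standard; see [6].

**Lemma 2.1.** *Let $V$ be local with spanning columns. There are constants $C$ and $L_0\ge1$ such that the right inverse $V^+=V^\top(VV^\top)^{-1}$ satisfies $|V^+_{ji}|\le Ce^{-2\rho(i,j)/L_0}$. Moreover, for every $L\ge L_0$ and every $L$-slow $\omega$,*

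$$\sum_i|V^+_{ji}|\,\omega_i\le C\omega_j,\qquad \sum_j|V^+_{ji}|\,\omega_j\le C\omega_i. \tag{2.2}$$

*Proof.* We have $V^+=n^{-2}\sum_{k\ge0}V^\top(\mathrm{Id}-VV^\top/n^2)^k$. The $k$th term has norm at most $n^{-1}(1-\lambda^2/n^2)^k$, and its entries vanish when $\rho(i,j)>2k+1$. This gives the decay. The sums in (2.2) are then at most $CZ(L_0)\omega_j$ and $CZ(L_0)\omega_i$, and we enlarge $C$. ∎

In particular, $V^+$ and its transpose are bounded on $\ell^\infty$. By absolute convergence, the identity $VV^+=\mathrm{Id}$ and its transpose remain valid on bounded sequences.

## 3. Countably infinite linear programs.

We study the problem

$$\text{(P)}\qquad f^*=\min\Big\{\sum_j g_jx_j:\ Ax=b,\ 0\le x\le u\Big\}.$$

Here $g\in\ell^1(J)$, and $u$ is a **capacity vector**, meaning that $\inf_j u_j>0$ and $U:=\sup_ju_j<\infty$. Throughout, $A$ is local and

- (H3) $A$ maps $\ell^2(J)$ onto $\ell^2(I)$; equivalently, $J$ is spanning.

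Condition (H3) holds, for example, if every row has its own slack column. It replaces the surjectivity assumption of [7]. The decay assumed there makes the weighted constraint operator Hilbert–Schmidt, which rules out surjectivity onto an infinite-dimensional space. We therefore do not use those weights.

The feasible region $\mathcal F(b)$ is compact in the product topology, and the objective is continuous on it. Our main interest is in discounted costs $g=c^\delta$, where $c^\delta_j=\delta^{|j|}c_j$, $c\in\ell^\infty(J)$, and $0<\delta<1$. The **data space** is

$$\mathcal D(u)=\{(b,c):\ \mathcal F(b)\neq\emptyset,\ c\in\ell^\infty(J)\},$$

with the supremum norm.

A **complementary pair** for $(b,c)$ consists of $x\in\mathcal F(b)$ and $y\in\ell^\infty(I)$ such that $s=c-A^\top y$ satisfies

$$s_j>0\Rightarrow x_j=0,\qquad s_j<0\Rightarrow x_j=u_j. \tag{3.1}$$

The next estimate is used in both directions of the main theorem.

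**Lemma 3.1 (Price bound).** *Let $T$ be spanning and let $\sigma>0$. There is a constant $K=K(A,T,u,\sigma)$ with the following property. Suppose that $0\le x,\bar x\le u$, that $c$ and $y$ are bounded, and that*

1. *$\sigma\le\bar x_j\le u_j-\sigma$ for $j\in T$, while $\bar x_j=0\le c_j$ for $j\notin T$;*
2. *$x$ and $s=c-A^\top y$ satisfy (3.1);*
3. *$y_i(A\bar x-Ax)_i\ge0$ for all $i$.*

*Then $\|y\|_\infty\le K\|c_T\|_\infty$.*

*Proof.* Fix a row $\alpha$. Put $\omega=e^{-\rho(\alpha,\cdot)/L}$, $\Delta=\bar x-x$, and $Y=\sum_i\omega_i|y_i|<\infty$. On $T$ we have $s_j\Delta_j\ge\sigma|s_j|$. Off $T$ we have $s_j\Delta_j\ge0\ge c_j\Delta_j$. Hence, by (2.1),

$$\begin{aligned}\sigma\sum_{j\in T}\omega_j|s_j|\le\sum_j\omega_js_j\Delta_j&=\sum_j\omega_jc_j\Delta_j-\sum_i\omega_iy_i(A\Delta)_i-\sum_{i,j}y_ia_{ij}(\omega_j-\omega_i)\Delta_j\\&\le UZ(L)\|c_T\|_\infty+2nUY/L.\end{aligned}$$

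Also $y=(A_T^+)^\top(c_T-s_T)$. For $L\ge L_0$, (2.2) therefore gives
$$Y\le CZ(L)\|c_T\|_\infty+C\sum_{j\in T}\omega_j|s_j|.$$
With $L=\max\{L_0,4nUC/\sigma\}$, the two inequalities yield
$$|y_\alpha|\le Y\le 2C(1+U/\sigma)Z(L)\|c_T\|_\infty.\qquad∎$$

**Lemma 3.2.** *If $b=A\bar x$ with $\sigma\le\bar x\le u-\sigma$ for some $\sigma>0$, then $(b,c)$ has a complementary pair for every bounded $c$.*

*Proof.* Take $K$ from Lemma 3.1 with $T=J$, and put $R=K\|c\|_\infty+1$. On the box $\prod_j[0,u_j]\times[-R,R]^I$, consider the map
$$(x,y)\mapsto(x-c+A^\top y,\ y+b-Ax),$$
followed by coordinatewise projection onto the box. It is continuous in the product topology, so it has a fixed point by the Schauder–Tychonoff theorem.

At a fixed point, (3.1) holds, and $y_i=R\operatorname{sign}(b-Ax)_i$ whenever $(b-Ax)_i\ne0$. Lemma 3.1 gives $\|y\|_\infty<R$. Hence $Ax=b$. ∎

## 4. Bases and optimality conditions.

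A set $B\subseteq J$ is a **stable basis** if it is independent and spanning. Equivalently, $A_B:\ell^2(B)\to\ell^2(I)$ has a bounded inverse.

For $k\notin B$, the **basic direction** $d^k$ has $d^k_k=1$, $d^k_B=-A_B^{-1}a_{\cdot k}$, and all other entries zero. Lemma 2.1 gives

$$|d^k_j|\le Ce^{-2\rho(j,k)/L_0}. \tag{4.1}$$

The **reduced cost** of $k$ for a bounded cost vector $c$ is $c^\top d^k$. This equals $(c-A^\top y)_k$ for $y=A_B^{-\top}c_B$. If $z$ and $x$ are bounded, $Az=Ax$, and $g\in\ell^1$, then

$$z-x=\sum_{k\notin B}(z_k-x_k)d^k,\qquad g^\top(z-x)=\sum_{k\notin B}(g^\top d^k)(z_k-x_k). \tag{4.2}$$

**Definition 4.1.** A **basic feasible solution** (bfs) is a pair $(x,B)$ in which $x\in\mathcal F(b)$, $B$ is a stable basis, and $x_k\in\{0,u_k\}$ for all $k\notin B$. It is **strict** if there is an $\eta>0$ with $\eta\le x_j\le u_j-\eta$ for all $j\in B$. It is **strictly optimal** for $(b,c)$ if $\eta$ can also be chosen so that, for all $k\notin B$,
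$$c^\top d^k\ge\eta\ \text{ if }x_k=0,\qquad c^\top d^k\le-\eta\ \text{ if }x_k=u_k.$$
The set of data that have a strictly optimal bfs is denoted $\mathcal S(u)$.

The next result shows that these bases behave as nondegenerate optimal bases do in finite dimensions.

**Proposition 4.2.** *Let $(x^*,B^*)$ be strictly optimal for $(b,c)$.*

(i) *The same basis, with the same nonbasic values, is strictly optimal for all data near $(b,c)$. In particular, $\mathcal S(u)$ is open in $\ell^\infty\times\ell^\infty$.*

(ii) *There are $\delta_0<1$ and $\kappa>0$ such that the following holds for all $\delta\in[\delta_0,1)$ and $g=c^\delta$. Each $g^\top d^k$ has the sign of $c^\top d^k$ and modulus at least $\eta\delta^{|k|}/2$, and*

$$g^\top z-g^\top x^*\ge\kappa\sum_j\delta^{|j|}|z_j-x^*_j|\qquad\text{for all }z\in\mathcal F(b). \tag{4.3}$$

*Thus $x^*$ is the unique optimal solution of* (P) *for all these discount factors.*

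*Proof.* Part (i) holds because $A_{B^*}^{-1}$ and its transpose are bounded on $\ell^\infty$.

For (ii), suppose $\tau:=\log(1/\delta)\le1/L_0$. By convexity,
$$|\delta^{|j|-|k|}-1|\le e^{\tau\rho(j,k)}-1\le\tau L_0e^{\rho(j,k)/L_0}.$$
By (4.1), $\delta^{-|k|}g^\top d^k=c^\top d^k+O(\tau)$ uniformly in $k$. This proves the claim about reduced costs. The second identity in (4.2) now gives
$$g^\top(z-x^*)\ge\frac\eta2\sum_{k\notin B^*}\delta^{|k|}|z_k-x_k^*|.$$
Since $\sum_j\delta^{|j|}|d^k_j|\le CZ(L_0)\delta^{|k|}$, the first identity in (4.2) turns this into (4.3). ∎

## 5. Existence of optimal bases.

We say that $A$ has the **extension property** if, whenever $S\subseteq T\subseteq J$ with $S$ independent and $T$ spanning, there is a stable basis $B$ with $S\subseteq B\subseteq T$. Every finite matrix has this property.

The key tool is a uniform version of Carathéodory's theorem. We maximize a squared norm while penalizing large constraint violations. The first-order condition bounds the violation in every row, and the second-order condition gives independence.

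**Lemma 5.1 (Purification).** *Let $V$ be local. Let $\Omega=\prod_j[l_j,h_j]$ with $0\le h_j-l_j\le D$, where $D>0$. Let $z\in\Omega$ and $\varepsilon>0$. Then there is a $z'\in\Omega$ such that $\|V(z'-z)\|_\infty\le\varepsilon$ and the set $\{j:l_j<z'_j<h_j\}$ is independent, with constant*
$$\lambda=\frac{\varepsilon}{2D\sqrt{Z(L)}},\qquad L=\max\{1,4nD/\varepsilon\}.$$

*Proof.* Translate $\Omega$ so that $z=0$. Let $\psi(r)=\max\{|r|-\varepsilon/2,0\}^2$. For a finite set $F$ of columns, let $w$ maximize
$$\Psi(w)=\|w\|^2-\lambda^{-2}\sum_i\psi((Vw)_i)$$
over the points of $\Omega$ supported in $F$. Put $r=Vw$.

Fix a row $\alpha$ and let $\omega=e^{-\rho(\alpha,\cdot)/L}$. The direction $-\omega w=(-\omega_jw_j)$ is feasible at $w$ because $0\in\Omega$. Hence
$$\sum_i\psi'(r_i)(V(\omega w))_i\le2\lambda^2\sum_j\omega_jw_j^2\le2\lambda^2D^2Z(L)=\varepsilon^2/2.$$
By (2.1), $|(V(\omega w))_i-\omega_ir_i|\le2nD\omega_i/L\le\varepsilon\omega_i/2$. The $i$th term on the left is therefore at least $2\omega_i\psi(r_i)\ge0$. It follows that $\psi(r_\alpha)\le\varepsilon^2/4$, that is, $|r_\alpha|\le\varepsilon$.

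Next let $v$ be supported on $\{j\in F:l_j<w_j<h_j\}$. Both points $w\pm\theta v$ are feasible for small $\theta>0$. Since $\psi'$ is 2-Lipschitz,
$$0\ge\Psi(w+\theta v)+\Psi(w-\theta v)-2\Psi(w)\ge2\theta^2\big(\|v\|^2-\lambda^{-2}\|Vv\|^2\big).$$
Thus $\|Vv\|\ge\lambda\|v\|$.

Finally, let $F$ increase to the set of all columns, and let $z'$ be a coordinatewise limit of a subsequence of the maximizers. The row bounds pass to the limit because each row has finite support. A coordinate that is interior at $z'$ is eventually interior along the subsequence. So $\|Vv\|\ge\lambda\|v\|$ for all finitely supported $v$ on the interior coordinates of $z'$, and hence for all square-summable ones. ∎

We can now prove the main result.

**Theorem 5.2 (Generic existence of optimal bases).** *Suppose $A$ satisfies* (H1)–(H3). *The following are equivalent.*

(a) *For every capacity vector $u$, the set $\mathcal S(u)$ is open and dense in $\mathcal D(u)$.*

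(b) *$A$ has the extension property.*

*Proof that* (b) *implies* (a). Openness is Proposition 4.2. For density, fix $(b,c)\in\mathcal D(u)$ and $\varepsilon\in(0,1)$.

*Step 1: bounded prices.* Take $x\in\mathcal F(b)$ and put $\bar x=(1-\varepsilon)x+\varepsilon u/2$. Replace $b$ by $A\bar x$, which changes it by $O(\varepsilon)$. We have $2\sigma\le\bar x\le u-2\sigma$ for $\sigma=\varepsilon\inf_ju_j/4$.

Let $C$ bound the norm of $A^+$ on $\ell^\infty$, and put $\varepsilon'=\min\{\varepsilon,\sigma/C\}$. If $(b',c')$ is within $\varepsilon'$ of $(b,c)$, then $\bar x+A^+(b'-b)$ belongs to $\mathcal F(b')$ and is at least $\sigma$ from every bound. By Lemma 3.1 with $T=J$, there is an $R$ such that every complementary pair $(x',y')$ for any such data satisfies

$$\|y'\|_\infty<R,\qquad\|c'-A^\top y'\|_\infty<R. \tag{5.1}$$

By Lemma 3.2, choose a complementary pair $(x,y)$ for $(b,c)$, and let $s=c-A^\top y$.

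*Step 2: an independent set.* Apply Lemma 5.1 to $A$ and $x$ with tolerance $\varepsilon'$. Use the interval $[0,u_j]$ if $s_j=0$, and the single point $\{x_j\}$ otherwise. We obtain $x'$ with $\|Ax'-b\|_\infty\le\varepsilon'$. By (3.1), the set
$$S=\{j:0<x'_j<u_j\}$$
is exactly the set of interior coordinates. Hence $S$ is independent, and $s_j=0$ on $S$.

*Step 3: a spanning set.* The matrix $V=[A^\top\ \ \mathrm{Id}]$ is local, since duplicating $J$ at most doubles $Z$. Apply Lemma 5.1 to $V$ and $(y,s)$ with tolerance $\varepsilon'$. Use the interval $[-R,R]$ for each $y_i$. For $s_j$, use $[0,R]$, $[-R,0]$, or $\{0\}$ according as $s_j$ is positive, negative, or zero. We obtain $(y',s')$ such that $c'=A^\top y'+s'$ is within $\varepsilon'$ of $c$.

By the choice of intervals, $(x',y')$ is a complementary pair for $(Ax',c')$. By (5.1), no coordinate of $(y',s')$ equals $\pm R$. The interior coordinates are therefore all the $y'_i$, together with the $s'_j$ for $j$ outside
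$$T=\{j:s'_j=0\}\supseteq S.$$
For $p\in\ell^2(I)$, apply the independence bound to $v=(p,\,-1_{J\setminus T}A^\top p)$. It gives
$$\|A_T^\top p\|=\|Vv\|\ge\lambda\|v\|\ge\lambda\|p\|.$$
So $T$ is spanning.

*Step 4: strictness.* Choose a stable basis $B$ with $S\subseteq B\subseteq T$. Then $s'_B=0$, and $x'$ is at a bound off $B$. Define $x''_j=(1-\varepsilon)x'_j+\varepsilon u_j/2$ on $B$, and $x''_j=x'_j$ off $B$. Define $s''_B=0$. Off $B$, define $s''_j=s'_j+\varepsilon$ if $x'_j=0$, and $s''_j=s'_j-\varepsilon$ if $x'_j=u_j$.

Then $(x'',B)$ is strictly optimal for the data $(Ax'',\,A^\top y'+s'')$. These data are within $O(\varepsilon)$ of the original data, with a constant depending only on $n$ and $U$.

*Proof that* (a) *implies* (b). Let $S\subseteq T$, with $S$ independent and $T$ spanning. By Lemma 2.1 applied to $A_S^\top$, the matrix $A_S$ has a left inverse whose norm on $\ell^\infty$ is at most some $C\ge1$. Put $\theta=1/(4nC)$ and define
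$$u=2\cdot1_S+2\theta\cdot1_{J\setminus S},\qquad\bar x=\tfrac12\,1_Tu,\qquad b=A\bar x,\qquad c=1_{J\setminus T}.$$
For small $\varepsilon>0$, choose $(b',c')\in\mathcal S(u)$ within $\varepsilon$ of $(b,c)$. Let $(x,B)$ be strictly optimal for these data, with prices $y$.

Since $A_S(x-\bar x)_S=b'-b-A_{J\setminus S}(x-\bar x)_{J\setminus S}$, we have
$$|x_j-1|\le C(\varepsilon+2n\theta)<1\qquad(j\in S).$$
No variable in $S$ is at a bound, so $S\subseteq B$.

Extend $A_T^+(b'-b)$ by zero and add it to $\bar x$. For small $\varepsilon$, the result lies in $\mathcal F(b')$, vanishes off $T$, and is at least $\theta/2$ from both bounds on $T$. Also $c'>0$ off $T$ and $\|c'_T\|_\infty\le\varepsilon$. Lemma 3.1 gives $\|y\|_\infty\le K\varepsilon$, with $K$ independent of $\varepsilon$. For $j\notin T$ it follows that
$$(c'-A^\top y)_j\ge1-\varepsilon-nK\varepsilon>0.$$
Hence $B\subseteq T$. ∎

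## 6. Staircase and network matrices.

We now verify the extension property for two classes. The first requires a selection lemma, which is proved in Appendix A.

**Lemma 6.1.** *Suppose each element of $J$ has a period $t(j)\in\{0,1,\dots\}$, with at most $n$ elements per period. Let $Q$ be a real orthogonal projection on $\ell^2(J)$ such that*
$$|Q_{ij}|\le\Gamma(1+|t(i)-t(j)|)^{-27},\qquad\Gamma\ge1.$$
*Then $Q-1_N$ is boundedly invertible for some $N\subseteq J$. The norm of the inverse is bounded by a fixed polynomial in $n\Gamma$.*

**Theorem 6.2 (Staircase programs).** *Every staircase matrix satisfying* (H3) *has the extension property. Hence $\mathcal S(u)$ is open and dense in $\mathcal D(u)$. Moreover, for $0<\varepsilon<1$, every $(b,c)\in\mathcal D(u)$ is within $\varepsilon$ of data whose strictly optimal basis satisfies $\|A_B^{-1}\|\le C\varepsilon^{-p}$. Here $p$ is an absolute constant, and $C$ depends only on $A$, $u$, and $\|c\|_\infty$.*

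*Proof.* Let $S\subseteq T$ be independent and spanning, respectively, with a common constant $\lambda\le1$. Put $M=T\setminus S$ and
$$\Pi=\mathrm{Id}-A_S(A_S^\top A_S)^{-1}A_S^\top,\qquad V=\Pi A_M,\qquad G=VV^\top+\mathrm{Id}-\Pi.$$
The operator $\Pi$ projects orthogonally onto $\ker A_S^\top$. For $y$ in this kernel, $\|V^\top y\|=\|A_T^\top y\|\ge\lambda\|y\|$. So $G\succeq\lambda^2\mathrm{Id}$, and $Q=V^\top G^{-1}V$ is the orthogonal projection of $\ell^2(M)$ onto the range of $V^\top$.

To bound the entries of $Q$, write $X(\theta)=e^{\mathrm i\theta t}Xe^{-\mathrm i\theta t}$, where $t$ is the diagonal matrix of periods. If $X$ is a submatrix of $A$ or $A^\top$, then $X(\theta)$ is a trigonometric polynomial all of whose derivatives have norm at most $n$. The product rule and the identity $(X^{-1})'=-X^{-1}X'X^{-1}$ bound the 27th derivative of $Q(\theta)$ by a fixed polynomial in $n/\lambda$. The entries of that derivative have modulus $|t(i)-t(j)|^{27}|Q_{ij}|$. Lemma 6.1 thus gives $N\subseteq M$ with $\|(Q-1_N)^{-1}\|\le K$, where $K$ is polynomial in $n/\lambda$.

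Put $B'=M\setminus N$ and $B=S\cup B'$. If $v$ is supported on $B'$ and $w\in\ell^2(S)$, then
$$\|v\|\le K\|Qv\|\le Kn\lambda^{-2}\|\Pi A_Mv\|\le Kn\lambda^{-2}\|A_Sw+A_Mv\|.$$
Also $\lambda\|w\|\le\|A_Sw+A_Mv\|+n\|v\|$. So $A_B$ is bounded below, by the reciprocal of a polynomial in $n/\lambda$.

Suppose $A_B^\top y=0$. Then $y=\Pi y$, and $v=V^\top y$ lies in the range of $Q$ and is supported on $N$. Hence $(Q-1_N)v=0$, so $v=0$ and $y=0$. The closed range of $A_B$ is therefore all of $\ell^2(I)$, and $B$ is a stable basis.

For the last assertion, note that $Z(L)=O(L)$. In the proof of Theorem 5.2, $\sigma$ and $\varepsilon'$ are of order $\varepsilon$. The proof of Lemma 3.1 gives $R=O(\varepsilon^{-2})$. Lemma 5.1 then gives $1/\lambda=O(\varepsilon^{-9/2})$ in Steps 2 and 3. ∎

In a **network matrix**, each column has either one entry $1$ and one entry $-1$, or a single entry $\pm1$, and its other entries vanish. Columns of the second kind are arcs to or from an external node, the *root*, which has no row.

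**Proposition 6.3.** *Every local network matrix has the extension property.*

*Proof.* Let $S\subseteq T$ be independent and spanning with constant $\lambda$. We ignore arc directions. Fix a node $i$, and let $Y_r$ be the set of nodes reachable from $i$ by at most $r$ arcs of $T$. As long as no arc of $T$ joins $Y_r$ to the root,
$$\lambda^2|Y_r|\le\|A_T^\top1_{Y_r}\|^2\le n|Y_{r+1}\setminus Y_r|.$$
This forces exponential growth, whereas $|Y_r|\le e^{2r/L}Z(L)$ for every $L$. So all nodes are within a common distance of the root in $T$.

The set $S$ contains no cycle, and a unit flow along a path shows that its paths have at most $2/\lambda^2$ arcs. Contract the components of $S$, take a breadth-first spanning tree of $T$ from the root, and add $S$ back. The result is a spanning tree $B$ of bounded depth with $S\subseteq B\subseteq T$. Nodes other than the root have bounded degree. Hence $A_B$ is block diagonal, with nonsingular $\{0,\pm1\}$ blocks of bounded size, and has a bounded inverse. ∎

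## 7. A simplex method.

Let $A$ satisfy (H1)–(H3), let $g\in\ell^1$, and let $(x^0,B^0)$ be a strict bfs with margin $\eta_0$. If $A$ has the extension property, Theorem 5.2 provides such a bfs for an open dense set of feasible right-hand sides.

Put $J_m=\{j:|j|\le m\}$, which is finite, and enumerate $J$ in nondecreasing order of $|j|$. The **status** of a variable is one of basic, nonbasic at zero, and nonbasic at capacity. A nonbasic variable is **improving** if moving it off its bound along its basic direction lowers the cost.

**SIMPLEX METHOD**

1. *(Initialization)* Start at $(x^0,B^0)$ in stage $m=0$.
2. *(Pricing)* Call a nonbasic variable *eligible* if it lies in $J_m\cup B^0$. If no eligible variable is improving, increase $m$ by one and repeat this step.
3. *(Entering variable)* Choose the last improving eligible variable in the enumeration.
4. *(Pivot)* Perform the usual ratio test for bounded variables, breaking ties in favor of the last index. Update the statuses and return to Step 2.

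An iteration is a pivot or an increase of $m$. Stage $m$ works in the face
$$\mathcal F_m=\{x\in\mathcal F(b):x_k=x^0_k\text{ for all }k\notin J_m\cup B^0\}.$$

**Lemma 7.1.** *There is an $H_0$ such that no variable outside $J_{m+H_0}$ changes status during stages $0,\dots,m$. Every iterate is a bfs and an extreme point, and every pivot of positive length follows an edge. Stage $m$ ends after finitely many pivots at a minimizer of $g^\top x$ over $\mathcal F_m$.*

*Proof.* Suppose $x$ is bounded, $Ax=b$, $x$ agrees with $x^0$ off $J_m\cup B^0$, and $x$ satisfies the bounds indexed by $J_m$. By (4.1) and (4.2) for $B^0$,
$$|x_j-x^0_j|\le UCZ(L_0)e^{-(|j|-m)/L_0}\qquad(|j|>m).$$
Choose $H_0$ so that this is less than $\eta_0/2$ when $|j|>m+H_0$. Then only variables in $J_{m+H_0}$ can block a step. The ratio test is therefore a finite minimum.

An exchange with a nonzero pivot element is an invertible rank-one update of $A_B$, so it preserves stability. By (4.2), fixing all nonbasic variables at their bounds defines a face consisting of one point. Fixing all but one defines a face of dimension at most one.

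Only finitely many status patterns can occur in a stage. The rule is Bland's rule [3] for the reversed order, so none recurs. When the stage ends, (4.2) shows that the iterate is optimal over $\mathcal F_m$. ∎

For (P3) we use the following model. The indices in any ball can be listed, the initial statuses can be queried, and each datum can be read to any accuracy. Bounds on $Z$, $U$, $\|g\|_\infty$, $1/\eta_0$, and $\|A_{B^0}^{-1}\|$ are known.

**Proposition 7.2 (Finite iterations).** *Fix $A$, $u$, and the initial statuses. Property* (P3) *holds for all $(b,g)$ for which these statuses give a strict bfs, except on countably many closed hyperplanes. The same is true in terms of $(b,c)$ when $g=c^\delta$ with $\delta$ fixed.*

*Proof.* Countably many status patterns with a stable basis differ from the initial pattern in finitely many places. For each, exclude the data at which a basic variable equals a bound or a nonbasic reduced cost vanishes. Each such equation defines a proper closed hyperplane.

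By Lemma 7.1, an iteration involves finitely many tableau entries, basic values, and reduced costs. These are rational functions, with nonzero denominators, of finitely many data and finitely many such quantities for $B^0$. Truncating the series in Lemma 2.1 computes the latter to any accuracy, with error bounds, from finitely many data.

The nonbasic reduced costs are nonzero, so their signs are eventually determined. For entering variable $k$ and direction of motion $d$, the ratio test selects the largest of $1/u_k$ and the numbers
$$\max\{d_j/(u_j-x_j),\,-d_j/x_j\},\qquad j\in B\cap J_{m+H_0}.$$
A tie would leave a basic variable at a bound after the pivot. The largest number is therefore unique, and finite accuracy identifies it. ∎

## 8. Convergence to optimality.

Convergence rests on the fact that any solution of $Az=b$ near the box can be joined gradually to the tail of $x^0$.

**Lemma 8.1.** *There is an $L\ge1$ with the following property. Let $m\ge0$ and $\omega_\alpha=\min\{1,e^{-(m-|\alpha|)/L}\}$. If $Az=b$ and $\|z-x^0\|_\infty\le2U$, then there is a $v$ with $0\le v\le u$, equal to $x^0$ off $B^0$, such that*
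$$\hat z_j=(1-\omega_j)z_j+\omega_jv_j$$
*satisfies $A\hat z=b$. In particular, $\hat z\in\mathcal F_m$ if $z\in\mathcal F(b)$.*

*Proof.* The weight $\omega$ is $L$-slow. Let $r=A(\omega(x^0-z))$. Since $A(x^0-z)=0$, (2.1) gives $|r_i|\le4nU\omega_i/L$. Let $w=-A_{B^0}^{-1}r$, extended by zero. By (2.2), $|w_j|\le\eta_0\omega_j$ if $L$ is large enough, independently of $m$ and $z$. Take $v_j=x^0_j+w_j/\omega_j$. ∎

**Theorem 8.2 (Convergence).** *Suppose* (H1)–(H3) *hold, $g\in\ell^1$, and the method starts at a strict bfs. Then* (P1) *and* (P2) *hold. If the optimal solution is unique, then* (P4) *holds in the product topology. This is the case when $(b,c)\in\mathcal S(u)$ and $g=c^\delta$ with $\delta$ sufficiently close to one.*

*Proof.* Property (P1) is immediate. Apply Lemma 8.1 to an optimal solution. By Lemma 7.1, every iterate $x$ from the end of stage $m$ onward satisfies

$$g^\top x-f^*\le U\sum_j|g_j|\min\{1,e^{-(m-|j|)/L}\}. \tag{8.1}$$

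The right side tends to zero by dominated convergence, which proves (P2). Every limit point of the iterates is therefore optimal. Compactness gives (P4) when the optimum is unique. The last assertion is Proposition 4.2. ∎

For staircase programs, the pivots stay in a moving window of fixed length.

**Theorem 8.3 (Geometric rate).** *Let $A$ be a staircase matrix satisfying* (H3). *Let $(x^*,B^*)$ be strictly optimal for $(b,c)$, and start the method at any strict bfs. There is a $\delta_1<1$ such that, for each $\delta\in(\delta_1,1)$ and $g=c^\delta$, there are constants $H,q,C$ with the following properties.*

(i) *From the end of stage $m$ onward, every variable in $J_{m-H}$ has its status in $(x^*,B^*)$.*

(ii) *Each stage has at most $q$ pivots.*

(iii) *After $\nu$ pivots, the cost exceeds $f^*$ by at most $C\delta^{\nu/q}$.*

*Proof.* Take $\delta_1=\max\{\delta_0,e^{-1/L}\}$, with $L$ from Lemma 8.1. Constants below do not depend on $m$ or $k$, and $H\ge H_0$ will be taken sufficiently large. Since periods have bounded size and $\delta>e^{-1/L}$, the weight of Lemma 8.1 satisfies

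$$\sum_j|g_j|\omega_j\le C\delta^m. \tag{8.2}$$

By (8.1) and (4.3), all iterates from the end of stage $m$ onward satisfy $|x_j-x^*_j|\le C\delta^{m-|j|}$. For large $H$, the variables in $B^*\cap J_{m-H}$ therefore stay strictly between their bounds, and so remain basic.

Put $N_m=J_{m-H}\setminus B^*$, and let $d^k$ denote the basic directions of $B^*$. Fix $\theta>0$ with $\theta\|d^k\|_\infty\le\min\{\eta,U\}$ for all $k$. Consider $k\in N_m$. We treat the case $x^*_k=0$; the case $x^*_k=u_k$ is symmetric.

The point $z=x^*-\theta d^k$ satisfies every constraint except $z_k\ge0$. Its image $\hat z$ under Lemma 8.1 satisfies every constraint of $\mathcal F_m$ except possibly $\hat z_k\ge0$. By Proposition 4.2 and (8.2),
$$g^\top\hat z\le f^*-\theta\eta\delta^{|k|}/2+C\delta^m<f^*$$
when $H$ is large. Let $(x,B)$ be any bfs in stage $m$, and let $s$ be its vector of reduced costs for $g$. Then (4.2) gives

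$$\sum_{l\notin B}s_l(\hat z_l-x_l)<0. \tag{8.3}$$

The terms of ineligible variables vanish. The terms of eligible variables $l\ne k$ that are not improving are nonnegative.

At the end of stage $m$, (8.3) forces $k$ to be nonbasic with a negative term. If $x_k=u_k$, then $s_k\le0$ and $\hat z_k\le x_k$, so that term would be nonnegative. Hence $x_k=0$. Every variable in $N_m$ thus has its optimal status at the end of stage $m$.

We next show that no variable of $N_m$ enters during stage $m+1$. Consider the first time one is selected. Since $B^*\cap J_{m-H}$ is basic, the entering rule implies that all improving eligible variables then lie in $N_m$. Among them choose $k$ with $|s_k|$ largest, again with $x_k=x_k^*=0$ by symmetry. Apply (8.3) for stage $m+1$.

For large $H$ we have $\hat z_k\le-\theta/2$ and $U\sum_{l\in N_m}\omega_l<\theta/2$. The term of $k$ is then at least $\theta|s_k|/2$. The term of any other improving eligible $l$ is at least $-U\omega_l|s_k|$, because $z_l=x^*_l=x_l$. So the sum in (8.3) is positive, a contradiction.

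Statuses in $J_{m-H}$ are therefore unchanged in stage $m+1$, and (i) follows by induction. By Lemma 7.1, that stage changes statuses only in $J_{m+1+H}\setminus J_{m-H}$. No pattern recurs within a stage, so (ii) holds with $q=\lceil3^{n(2H+1)}\rceil$, which also covers stage $0$. Part (iii) follows from (ii), (8.1), and (8.2). ∎

## 9. Examples.

We give three examples that mark the limits of the results. The first shows that exceptional right-hand sides occur even for a stationary staircase matrix.

**Example 9.1 (Edges need not suffice).** Let $(q_t)$ be dense in $(0,1)$, and put $a_t=\frac12+2^{-t}(q_t-\frac12)$. Consider the constraints
$$\xi_{t+1}-\tfrac12\xi_t=\tfrac14,\qquad p_t-r_t-\xi_t=-a_t,\qquad 0\le\xi_t\le1,\quad0\le p_t,r_t\le2,$$
for $t\ge0$. The matrix satisfies (H1)–(H3). Taking $\xi\equiv\frac12$ and $p_t+r_t=2$ gives a feasible point uniformly inside the box. At every feasible point, $\xi_t-a_t=2^{-t}(\xi_0-q_t)$.

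Suppose $\xi_0$ varies along an edge. Then $p_t-r_t$ takes both signs on that edge for some $t$. One of the four bounds on $p_t,r_t$ must be active at the midpoint. Otherwise the edge would contain the direction that raises $p_t$ and $r_t$ together and fixes $\xi_0$. That bound is active on the whole edge, and it prevents $p_t-r_t$ from taking both signs.

So $\xi_0$ is constant on every edge. No edge-following method started at an extreme point with $\xi_0=1$ can minimize $\xi_0$.

The second example shows that the stability in Proposition 4.2 is not generic at a prescribed discount factor. It uses chaotic optimal dynamics of the kind studied in [17].

**Example 9.2 (A fixed discount factor).** Let $\delta\le1/10$. Minimize $\sum_t\delta^t(p_t+r_t)$ subject to
$$\xi_0=2,\qquad p_t-r_t-\xi_t=-2,\qquad\tfrac23\xi_{t+1}+p_t+r_t=2,$$
with $0\le\xi_t\le4$ and $0\le p_t,r_t\le2$. For all nearby data, the rule $\min\{p_t,r_t\}=0$ defines a feasible point with $|\xi_t-2|\le6/5$.

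In each period choose one of $p_t,r_t$ that vanishes. The chosen variables determine all the others by forward substitution. Raising the one in period $t$ by a unit raises both $p_t$ and $r_t$ by one. It also changes two variables in period $t+i$ by $3(3/2)^{i-1}$ in modulus. The resulting change in cost exceeds $\delta^t$, and all the series involved converge absolutely. So this feasible point is the unique optimum.

If its set of zero variables were constant on an open set of data, a change $\varepsilon$ in $\xi_0$ would change $\xi_t$ by $(3/2)^t|\varepsilon|$ in modulus. This is impossible. For any other $\delta<1$, the same conclusion follows by placing step $t$ in period $kt$, where $\delta^k\le1/10$, and copying $\xi$ through the intervening periods.

Finally, the extension property can fail. We use the topological obstruction to localized bases known in solid-state physics; see [14].

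**Theorem 9.3.** *There is a matrix satisfying* (H1)–(H3), *with eight rows and eight columns at each site of $\{0,1,\dots\}\times\mathbb Z^4$, that has no stable basis. For this matrix, $\mathcal S(u)$ is empty for every $u$.*

*Proof.* Let $\gamma_1,\dots,\gamma_5$ be anticommuting Hermitian $4\times4$ matrices whose squares are the identity. Let $h$ be the nearest-neighbor operator on $\ell^2(\mathbb Z^4;\mathbb C^4)$ with symbol
$$\sum_{k=1}^4\gamma_k\sin\theta_k+\gamma_5\Big(3-\sum_{k=1}^4\cos\theta_k\Big).$$
The square of the symbol is a scalar in $(0,53]$. So $h$ is invertible and $\|h\|<8$. Let $Q_h$ be its negative spectral projection.

Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. For $p\in\mathbb Z^4\setminus\{0\}$ put
$$\Phi(p)=\Big(p_4\mathrm{Id}+\mathrm i\sum_{k=1}^3p_k\sigma_k\Big)\Big/\|p\|\in SU(2),$$
and set $\Phi(0)=\mathrm{Id}$. Multiplication by $\Phi$ acts on an auxiliary factor $\mathbb C^2$, on which all other operators act trivially.

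We use one published fact: the operator $Q_h\Phi Q_h$ on the range of $Q_h$ is Fredholm, and its index equals the second Chern number of $Q_h$ up to sign, which is $\pm1$ [18, Chapters 2 and 6].

Now regard $h$ as a real symmetric operator on $\ell^2(\mathbb Z^4;\mathbb R^8)$, with negative spectral projection $Q$. Its complexification is $h\oplus\bar h$. Since $\bar\Phi=\sigma_2\Phi\sigma_2$, the two summands have the same index. The complexified operator $Q\Phi Q$ therefore has index $\pm2$.

Put $M=\mathrm{Id}+h/8$ and define
$$(Ax)_t=\tfrac12(x_{t+1}-Mx_t),\qquad t\ge0.$$
This matrix is local for the maximum metric on the lattice. The operator $M$ is a strict contraction on the range of $Q$, and $M^{-1}$ is a strict contraction on the kernel of $Q$. Solving forward on the first subspace and backward on the second shows that $A$ is onto $\ell^2$. Moreover, $Kv=(M^tQv)_{t\ge0}$ maps the range of $Q$ isomorphically onto $\ker A$.

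Each $M^tQ$ is a norm limit of polynomials in $h$. Differences of $\Phi$ at neighboring sites tend to zero at infinity, so $M^tQ$ commutes with $\Phi$ modulo compact operators. Since $\|M^tQ\|$ decays geometrically, $K\Phi-\Phi K$ is compact.

Suppose $B$ is a stable basis, and let $N=J\setminus B$. Restriction to $N$ is an isomorphism from $\ker A$ onto $\ell^2(N)$. So $1_NK$ is an isomorphism from the range of $Q$ onto $\ell^2(N)$. Modulo compact operators, it intertwines $Q\Phi Q$ with multiplication by $\Phi$ on $\ell^2(N)\otimes\mathbb C^2$. The latter operator is unitary and has index zero, a contradiction. ∎

## 10. Conclusion.

For local, surjective constraint matrices and uniformly bounded variables, generic existence of a stable optimal basis is equivalent to a statement of linear algebra about the columns. When that statement holds, uniform nondegeneracy is needed at only one bfs for the simplex method to converge in value, and generic data supply such a bfs. This covers all surjective staircase programs of bounded width.

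Two questions remain. We have not determined the smallest lattice dimension in which the extension property can fail; our results place it between two and five. We have also shown that starting bases exist without giving a procedure that computes one from finitely many data at a time.

## Appendix A. Proof of Lemma 6.1.

We begin with a finite-dimensional estimate.

**Lemma A.1.** *Let $M$ be a real symmetric $q\times q$ matrix, and put $\mu(N)=|\det(M-1_N)|$. Suppose $\mu(N)>0$, $\beta\ge1$, and $\mu(N\triangle Y)\le\beta\mu(N)$ whenever $|Y|\le2$. Then $\|(M-1_N)^{-1}\|\le2\beta q$. In particular, some $N$ satisfies $\|(M-1_N)^{-1}\|\le2q$.*

*Proof.* Let $R=(M-1_N)^{-1}$. Changing the membership of $j$ in $N$ adds a sign $e_j\in\{\pm1\}$ to the $j$th diagonal entry. The determinant ratios for one and two changes give
$$|1+e_jR_{jj}|\le\beta,\qquad|(1+e_iR_{ii})(1+e_jR_{jj})-e_ie_jR_{ij}^2|\le\beta\quad(i\ne j).$$
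So all entries of $R$ have modulus at most $2\beta$. For the last assertion, take $N$ maximizing $\mu$. The maximum is positive because multilinearity gives $\sum_N(-1)^{|N|}\det(M-1_N)=1$. ∎

*Proof of Lemma 6.1.* Constants in $O(\cdot)$ are bounded by fixed polynomials in $n\Gamma$, and matrix errors are measured in operator norm. Let $\ell$ be a large integer and put $L=\ell^4$. Divide $J$ into consecutive blocks
$$G_0,W_1,G_1,W_2,G_2,\dots,$$
where each *gap* $G_k$ has $\ell$ periods and each *wall* $W_k$ has $L$ periods. We first choose $N$ in the walls so that the gaps nearly decouple, and then choose it in each gap.

*Step 1: one wall.* There is a random subset $X\subseteq J$ with $\Pr(Y\subseteq X)=\det Q_{YY}$ for every finite $Y$ [15]. Fix a wall $W$. For $N\subseteq W$ and finite $Y\subseteq J\setminus W$, inclusion–exclusion gives
$$\Pr(W\setminus X=N,\ Y\subseteq X)=(-1)^{|N|}\det(Q-1_N)_{W\cup Y,\,W\cup Y}.$$
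Thus the random set $N=W\setminus X$ has law $\mu(N)=|\det(Q_{WW}-1_N)|$. When $\mu(N)>0$, put $R=(Q_{WW}-1_N)^{-1}$. By the Schur determinant formula,
$$\Pr(Y\subseteq X\mid N)=\det Q'_{YY},\qquad Q'_{ij}=Q_{ij}-Q_{iW}RQ_{Wj}\quad(i,j\notin W).$$
The finite principal minors of $Q'$ and of $\mathrm{Id}-Q'$ are probabilities. Hence $0\preceq Q'_{YY}\preceq\mathrm{Id}$ for all finite $Y$, and so $\sum_j(Q'_{ij})^2\le Q'_{ii}$.

Let $\Lambda$ be the finite set of indices before the wall, and let $\Lambda'$ be the set after it. Then

$$\operatorname{Var}(|X\cap\Lambda|\mid N)=\sum_{i\in\Lambda}Q'_{ii}-\sum_{i,j\in\Lambda}(Q'_{ij})^2\ge\sum_{i\in\Lambda,\,j\in\Lambda'}(Q'_{ij})^2. \tag{A.1}$$

Let $\chi$ be the function of the period that equals one before the wall, equals zero after it, and is linear in between. By Cauchy–Schwarz, $\sum_t(\chi(t+r)-\chi(t))^2\le r^2/L$. Write $\chi_j=\chi(t(j))$. Since $Q^2=Q$,
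$$\operatorname{Var}\Big(\sum_{j\in X}\chi_j\Big)=\tfrac12\sum_{i,j}Q_{ij}^2(\chi_i-\chi_j)^2=O(1/L).$$
Given $N$, the sum on the left differs from $|X\cap\Lambda|$ by a constant. By the law of total variance, the right side of (A.1) has expectation $O(1/L)$. By Markov's inequality, it is $O(1/L)$ with probability at least $3/4$.

For fixed $Y\subseteq W$, the ratio $\mu(N\triangle Y)/\mu(N)$ has expectation at most one. There are at most $(nL)^2$ sets $Y$ of size one or two. With probability at least $3/4$, all their ratios are at most $4(nL)^2$.

Both events occur for some outcome. By Lemma A.1, each wall $W_k$ therefore has a subset $N_k$ for which

$$\|R_k\|=O(L^3)=O(\ell^{12}),\qquad\|Q_{G_{k-1}G_k}-Q_{G_{k-1}W_k}R_kQ_{W_kG_k}\|=O(\ell^{-2}). \tag{A.2}$$

*Step 2: all walls.* Now let $W$ and $G$ denote the unions of the walls and of the gaps, and let $N_W=\bigcup_kN_k$. By the Schur test, a matrix has norm $O(\ell^{-26})$ if its entries are dominated by $|Q_{ij}|$ and vanish for $|t(i)-t(j)|<\ell$. Hence
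$$D:=Q_{WW}-1_{N_W}=\bigoplus_kR_k^{-1}+O(\ell^{-26}).$$
For large $\ell$, the operator $D$ is invertible, with $\|D^{-1}\|=O(\ell^{12})$ and $D^{-1}=\bigoplus_kR_k+O(\ell^{-2})$.

Consider the Schur complement $\Sigma=Q_{GG}-Q_{GW}D^{-1}Q_{WG}$. Replace $D^{-1}$ by $\bigoplus_kR_k$. In $Q_{GW}$ and $Q_{WG}$, keep only the blocks between a gap and an adjacent wall. In $Q_{GG}$, keep only the blocks between equal or consecutive gaps. The total error is $O(\ell^{-2})$.

The result is symmetric and block tridiagonal, and its off-diagonal blocks are those in (A.2) and their transposes. Therefore
$$\Sigma=\bigoplus_k\Sigma_k+O(\ell^{-2}),$$
where $\Sigma_k$ is a symmetric matrix indexed by $G_k$.

*Step 3: the gaps.* By Lemma A.1, choose $N'_k\subseteq G_k$ with $\|(\Sigma_k-1_{N'_k})^{-1}\|\le2n\ell$, and let $N_G=\bigcup_kN'_k$. Take $\ell$ to be a sufficiently large fixed power of $2n\Gamma$, rounded up. Then Step 2 applies, and its final error is at most $1/(4n\ell)$. So $\Sigma-1_{N_G}$ has an inverse of norm at most $4n\ell$.

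For $N=N_W\cup N_G$, the operator $\Sigma-1_{N_G}$ is the Schur complement of $D$ in $Q-1_N$. The block inversion formula now shows that $Q-1_N$ is invertible, with $\|(Q-1_N)^{-1}\|=O(\ell^{25})$. ∎
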